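\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand*{\MM}{\mathfrak{M}}
\newcommand*{\NN}{\mathfrak{N}}
\newcommand*{\CC}{\mathcal{C}}
\newcommand*{\VV}{\mathcal{V}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\val}{\mathrm{val}}
\newcommand*{\vc}{\mathrm{vc}}
\newcommand*{\eofex}{\mbox{}\nobreak\hfill\hspace{0.5em}$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Explainability via Critical Elements:\\ the Case of Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An element of a finite structure is critical for a classifier if deleting it
changes the output. We consider isomorphism-invariant classifiers on a
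hereditary class of finite relational structures, and we characterize those
with a bounded number of critical elements per input. No definability or
computability is assumed. On every hereditary class, they are exactly the
classifiers approximated by the value of a quantifier-free matrix game. On
classes of bounded VC-dimension, they are exactly those definable in both
$\exists^*\forall^*$ and $\forall^*\exists^*$. On stable classes, they are
exactly the Boolean combinations of existential sentences. It follows that a
generic Boolean database query has boundedly many critical facts if and only
if it is a Boolean combination of conjunctive queries with inequalities. We
also show that a bound on critical elements gives each decision on an
$n$-element input an $\exists^*\forall^*$-explanation of size $O(\log n)$,
which is optimal for this fragment.
\end{abstract}

\section{Introduction}

This paper asks when a black-box classifier can be explained by a short
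formula. We work in the framework of Jaakkola, Janhunen, Kuusisto, Feyzbakhsh
Rankooh and Vilander~\cite{JJKRV}. There a \emph{general explanation} is a
formula that describes a classifier on all inputs, exactly or approximately. A
\emph{special explanation} accounts for one decision, by a formula that applies
to the given input and forces the same decision wherever else it applies. The
framework covers arbitrary logics and classifiers, but the results
of~\cite{JJKRV} rest on a fact about propositional logic: a minimal special
explanation can be assembled from literals of the input. For graphs, words and
databases, the inputs have unbounded size, and it is not clear when short
explanations exist at all.

A common way to probe a classifier on such data is to delete one element and
see whether the output changes~\cite{LMJ}. If it does, we call the element
\emph{critical}. The critical elements seem to carry little information. They
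say nothing about insertions or about deleting several elements at once, and
an input with enough redundancy has none. We show that a uniform bound on
their number nevertheless forces the classifier to have short logical
explanations.

To state the results, let $\CC$ be a class of finite structures over a finite
relational vocabulary, closed under isomorphisms and substructures. Let
$f:\CC\to\{0,1\}$ be any isomorphism-invariant function. We say that $f$ has
\emph{bounded criticality} if, for some $s$, every member of $\CC$ has at most
$s$ critical elements.

Our main result is that bounded criticality makes $f$ the outcome of a game
with a bounded number of moves. Two players simultaneously pick $K$ elements
each, and $f$ is evaluated on the substructure they have picked. The player
who argues for the value of $f$ on the whole input can win with probability
$9/10$, where $K$ depends only on $s$. This gives a general explanation of
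constant size, and conversely every classifier with such an explanation has
bounded criticality (Theorem~\ref{thm:game}).

We then turn to first-order explanations. If $f$ has bounded criticality, then
its decision on an input of VC-dimension $d$ has an
$\exists^*\forall^*$-explanation of size $O(d+1)$. For an input with $n$
elements this is $O(\log n)$ (Theorem~\ref{thm:special}). Both bounds are
optimal for $\exists^*\forall^*$-sentences. Under two standard restrictions on
$\CC$, we obtain exact characterizations.
\begin{itemize}
\item If $\CC$ has bounded VC-dimension, then $f$ has bounded criticality iff
it is definable both by an $\exists^*\forall^*$-sentence and by a
$\forall^*\exists^*$-sentence (Theorem~\ref{thm:vc}). In particular, a
language of words has bounded criticality iff it is definable in two-variable
first-order logic with order.
\item If $\CC$ is stable, as are the classes of planar graphs and of graphs of
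bounded degree, then $f$ has bounded criticality iff it is a Boolean
combination of existential sentences (Theorem~\ref{thm:stable}). Thus $f$
depends only on which patterns from a fixed finite list occur in the input.
\end{itemize}
When we delete facts instead of elements, no restriction on the inputs is
needed. A generic Boolean query on all finite databases has boundedly many
critical facts iff it is a Boolean combination of conjunctive queries with
inequalities (Corollary~\ref{cor:db}).

All of this comes from one theorem about set functions
(Theorem~\ref{thm:sampling}). Its proof has two steps. A fixed point argument
gives a way of sampling the input such that no small set has a noticeable
effect on the output, at any large sample size. Hypercontractivity then shows
that these effects decay so fast that they can be summed over all larger
sample sizes and over all small parts of an opponent's move. The resulting
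bound on $K$ is doubly exponential in $s$.

As for earlier work, the number of critical elements is a one-way version of
the \emph{sensitivity} of a Boolean function. If changes in both directions
are counted, then a function of sensitivity $s$ depends on $2^{O(s)}$
variables~\cite{Simon} and has certificates of size polynomial in
$s$~\cite{Huang}. With deletions only, neither quantity is bounded, as a long
disjunction shows. Gopalan et al.~\cite{GNSTW} construct propositional
formulas of size $n^{O(s)}$ by an argument that uses only deletions, but these
formulas grow with the input. Knop et al.~\cite{KLMY} study one-way versions
of block sensitivity and certificates, and bound the latter for functions with
sparse polynomials. We make no sparsity assumption. In database theory,
critical facts are known as counterfactual causes~\cite{MGMS}.

On the logical side, the closest result is due to Sankaran, Adsul and
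Chakraborty~\cite{SAC}. Over arbitrary structures, they characterize the
$\exists^k\forall^*$-sentences among first-order sentences by the existence of
a \emph{crux} of size $k$, a set that preserves truth under all deletions
outside it. This fails over finite structures, see~\cite{DS}. Preservation
theorems that hold in the finite, such as~\cite{ADG,Rossman}, also start from
a first-order sentence. Here the classifier is arbitrary, the hypothesis
concerns single deletions and both truth values, and definability and small
cruxes are conclusions. Our proofs use the global hypercontractivity of
Keevash, Lifshitz, Long and Minzer~\cite{KLLM}. The fixed point step resembles
the stable lotteries of~\cite{CJMW}. The replacement of a mixed strategy by a
short list follows~\cite{LY,ABKKW,MY}.

\section{Preliminaries}

Let $\tau$ be a finite vocabulary of relation symbols of positive arity.
Structures are finite and nonempty. For a structure $\MM$ with domain $M$ and
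a nonempty $Y\subseteq M$, the substructure induced by $Y$ is $\MM[Y]$. We
write $\MM[\bar a]$ for the substructure induced by the entries of a tuple. A
class of $\tau$-structures is \textbf{hereditary} if it is closed under
isomorphisms and induced substructures.

We use first-order logic with equality. The \textbf{size} of a formula counts
the occurrences of atomic formulas, connectives and quantifiers. An
$\exists^*\forall^*$-sentence has the form
$\exists\bar x\forall\bar y\,\varphi$ with $\varphi$ quantifier-free.
Existential sentences and $\forall^*\exists^*$-sentences are defined
similarly. The \textbf{atomic type} of a tuple is the set of atomic formulas
it satisfies.

A family $\mathcal H$ of subsets of a finite set \textbf{shatters} $A$ if
every subset of $A$ has the form $A\cap H$ with $H\in\mathcal H$. Its
\textbf{VC-dimension} is the largest size of a shattered set. We need two
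standard facts~\cite[Chapter 6]{SSBD} about a family of VC-dimension at most
$D$, where $D\ge1$.
\begin{itemize}
\item[(V1)] On a set of size $m\ge D$, the family has at most $(em/D)^D$
traces.
\item[(V2)] There is an absolute constant $c_0$ such that for every
probability distribution $\pi$ and every $m\ge c_0D$, there is a list of $m$
points in which each $H\in\mathcal H$ has frequency within $1/10$ of $\pi(H)$.
\end{itemize}

An atomic formula $\alpha(\bar x,\bar y)$ defines in $\MM$ the family of sets
$\{\bar a:\MM\models\alpha(\bar a,\bar b)\}$, indexed by $\bar b$. We let
$\vc(\MM)$ be the largest VC-dimension of such a family. Since $\alpha$
mentions boundedly many variables, $\vc(\MM)=O(\log|M|)$ with a constant
depending only on $\tau$. A class has \textbf{bounded VC-dimension} if $\vc$
is bounded on it.

A \textbf{ladder} of length $\ell$ in $\MM$ consists of an atomic formula
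$\alpha$ and tuples $\bar a_1,\dots,\bar a_\ell$ and
$\bar b_1,\dots,\bar b_\ell$ such that for all $i\ne j$,
\[
\MM\models\alpha(\bar a_i,\bar b_j)\iff i<j .
\]
A class is \textbf{stable} if the lengths of ladders in its members are
bounded. Note that this restricts only atomic formulas. A shattered set of
size $\ell$ gives a ladder of length $\ell$, so stable classes have bounded
VC-dimension. Every class of graphs that excludes some complete bipartite
graph as a subgraph is stable.

\section{Notions of criticality and explanation}

From now on, $\CC$ is a hereditary class of $\tau$-structures.

\begin{definition}
A \textbf{classifier} on $\CC$ is an isomorphism-invariant function
$f:\CC\to\{0,1\}$. If $\MM\in\CC$ has at least two elements, then $u\in M$ is
\textbf{critical} when $f(\MM[M\setminus\{u\}])\ne f(\MM)$. The
\textbf{criticality} of $f$ is the supremum of the number of critical elements
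over all $\MM\in\CC$.
\end{definition}

\begin{definition}
A sentence $\psi$ is a \textbf{special explanation} for $f$ on $\MM\in\CC$ if
$\MM\models\psi$ and every $\NN\in\CC$ with $\NN\models\psi$ satisfies
$f(\NN)=f(\MM)$. A set $W\subseteq M$ is a \textbf{crux} of $\MM$ if
$f(\MM[Y])=f(\MM)$ for all nonempty $Y$ with $W\subseteq Y\subseteq M$.
\end{definition}

These are the two conditions on special explanations in~\cite{JJKRV}, except
that for the value $0$ one uses $\neg\psi$ there. We do not require minimality
but prove bounds on the size.

\begin{lemma}\label{lem:crux}
If $f$ has a special explanation
$\exists x_1\dots\exists x_k\forall\bar y\,\varphi$ on $\MM$, with $\varphi$
quantifier-free, then $\MM$ has a crux of size at most $k$, and hence at most
$k$ critical elements.
\end{lemma}
\begin{proof}
The sentence stays true in every substructure that contains fixed witnesses
for $x_1,\dots,x_k$, so these form a crux. A crux contains every critical
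element.
\end{proof}

Thus bounded criticality is necessary for uniformly short
$\exists^*\forall^*$-explanations. The next example shows three different ways
in which it can arise.

\begin{example}\label{ex:three}
(1) On graphs, ``there is a triangle'' has criticality $3$, since a critical
vertex lies on every triangle. In contrast, ``there is an isolated vertex''
has unbounded criticality, as perfect matchings show.

(2) Regard words as linear orders with a unary predicate for each letter. Then
``the last letter is $a$'' has criticality $1$. It is not a Boolean
combination of existential sentences, because $(ab)^N$ and $(ab)^Na$ have the
same substructures of size at most $N$.

(3) A \emph{source} of a tournament is a vertex that beats all others. On
tournaments, ``there is a source'' has criticality at most $3$. If there is a
source, no other vertex is critical. If there is none, then each critical
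vertex is the only in-neighbour of some vertex. A tournament has at most three
vertices of in-degree one, since $m$ such vertices span $\binom m2\le m$ arcs.
\eofex
\end{example}

The framework of~\cite{JJKRV} also allows many-valued formulas and approximate
explanations. We use the following $[0,1]$-valued sentences.

\begin{definition}
A \textbf{game sentence} is given by a quantifier-free formula
$\varphi(\bar x,\bar y)$, where $\bar x$ and $\bar y$ have the same length
$k$, called the \textbf{width}. Its value in $\MM$ is
\[
\val_\varphi(\MM):=\max_{\pi}\ \min_{\bar b\in M^k}\
\Pr_{\bar a\sim\pi}\big[\MM\models\varphi(\bar a,\bar b)\big],
\]
where $\pi$ ranges over probability distributions on $M^k$. It is an
\textbf{$\varepsilon$-explanation} of $f$ if
$|\val_\varphi(\MM)-f(\MM)|\le\varepsilon$ for all $\MM\in\CC$.
\end{definition}

This is the value of the independence-friendly sentence
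$\forall\bar y\,(\exists\bar x/\bar y)\,\varphi$ under the equilibrium
semantics of~\cite{SS}. If $\varepsilon<1/2$, then rounding the value of an
$\varepsilon$-explanation recovers $f$ exactly.

\section{A sampling theorem for set functions}

In this section there is no logic. Let $X$ be a finite nonempty set and let
$g:2^X\to\{0,1\}$. An element $u\in Y$ is \textbf{critical in $Y$} if
$g(Y\setminus\{u\})\ne g(Y)$. The criticality of $g$ is the largest number of
critical elements in any $Y\subseteq X$.

\begin{theorem}\label{thm:sampling}
For all integers $s\ge1$ and all $0<\varepsilon<1$, there is an integer
$K=K(s,\varepsilon)\le 2^{2^{O(s)}}\varepsilon^{-3}$ with the following
property. For every finite nonempty $X$ and every $g:2^X\to\{0,1\}$ of
criticality at most $s$, there is a random set $C\subseteq X$ with
$1\le|C|\le K$ such that
\[
\Pr\big[g(C\cup Y)=g(X)\big]\ge1-\varepsilon
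\qquad\text{for every $Y\subseteq X$ with $|Y|\le K$.}
\]
\end{theorem}

It is essential that $K$ is independent of $X$ and that the same $K$ bounds
both $C$ and $Y$. For the rest of the section, fix $g$ of criticality at most
$s$ and put
\[
\VV:=\{V\subseteq X:1\le|V|\le s\},\qquad b:=s\,8^s .
\]

\subsection{Adding and deleting small sets}

\begin{lemma}\label{lem:compress}
For every random set $R\subseteq X$ and every fixed $Y\subseteq X$,
\[
\Pr[g(R\cup Y)\ne g(R)]\le|Y|^s\max_{V\in\VV}\Pr[g(R\cup V)\ne g(R)].
\]
\end{lemma}
\begin{proof}
Suppose $g(R\cup Y)\ne g(R)$, and take a minimal $V\subseteq Y$ with
$g(R\cup V)\ne g(R)$. Then $V$ is nonempty and disjoint from $R$, and all its
elements are critical in $R\cup V$. Thus $V\in\VV$. At most $|Y|^s$ members of
$\VV$ are contained in $Y$, so a union bound applies.
\end{proof}

The next proof adapts the counting argument of Simon~\cite{Simon} to
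deletions.

\begin{lemma}\label{lem:blocks}
Let $B_1,\dots,B_m$ be pairwise disjoint subsets of $Y\subseteq X$, each of
size at most $s$, such that $g(Y\setminus B_j)\ne g(Y)$ for all $j$. Then
$m\le b$.
\end{lemma}
\begin{proof}
Fix $j$. For $Z\subseteq Y\setminus B_j$, let $h(Z)=1$ if
$g(Z\cup B_j)\ne g(Z)$, and let $h(Z)=0$ otherwise. Then $h$ has criticality
at most $2s$. Let $q(p)=\E\,h(Z)$, where $Z$ contains each element of
$Y\setminus B_j$ independently with probability $p$. Differentiation gives
\[
p\,q'(p)=\E\sum_{u\in Z}\big(h(Z)-h(Z\setminus\{u\})\big)\le 2s\,q(p).
\]
Hence $q(p)p^{-2s}$ is nonincreasing. As $q(1)=1$, we get $q(1/2)\ge4^{-s}$.

Now let $Z$ be a uniformly random subset of $Y$. With probability at least
$4^{-s}$ we have $h(Z\setminus B_j)=1$. In that case, adding the elements of
$B_j$ to $Z\setminus B_j$ one at a time changes $g$ at some step. So at least
one of the at most $2^s$ possible values of $Z\cap B_j$ makes an element of
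$B_j$ critical in $Z$. Summing over $j$, the expected number of critical
elements in $Z$ is at least $m8^{-s}$. This number is at most $s$.
\end{proof}

\subsection{Influences in random samples}

We need the following result of Keevash, Lifshitz, Long and
Minzer~\cite{KLLM}. We include a proof along their lines, to make clear that
no monotonicity is required. For $h:\{0,1\}^N\to\{0,1\}$, let $\mu_p(h)$ be
the mean of $h$ when each coordinate is independently $1$ with probability
$p$. Let $h_{J\to1}$ result from setting the coordinates in $J$ to $1$, and
let $I_p(h)=\sum_i\Pr[h_{i\to0}\ne h_{i\to1}]$ under the same measure.

\begin{lemma}[\cite{KLLM}]\label{lem:kllm}
There is an absolute constant $c$ such that if $0<p\le1/2$, $\kappa\ge1$ and
$pI_p(h)<\kappa\mu_p(h)$, then $\mu_p(h_{J\to1})\ge e^{-c\kappa}$ for some $J$
with $|J|\le c\kappa$.
\end{lemma}
\begin{proof}
Put $\mu=\mu_p(h)>0$, $\sigma^2=p(1-p)$, $d=\lceil2\kappa\rceil$ and
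$\gamma=\max_{|J|\le d}\mu_p(h_{J\to1})$. Expand
$h=\sum_T\hat h(T)\prod_{i\in T}\chi_i$, where $\chi_i=(x_i-p)/\sigma$. Let
$L$ be the part with $|T|\le d$. Since
$\sum_T|T|\hat h(T)^2=\sigma^2I_p(h)<\kappa\mu$, we have
$\mu/2\le\E L^2\le\mu$.

For $|S|\le d$, let $W_S=\sum_{T\supseteq S}\hat L(T)^2$. Let $\partial_Sh$ be
the alternating sum of the $2^{|S|}$ functions obtained from $h$ by fixing the
coordinates in $S$. Each of them has mean at most $2^d\gamma$, because
$1-p\ge1/2$. Hence
\[
\sigma^{-2|S|}W_S\le\E(\partial_Sh)^2\le8^d\gamma .
\]
Let $\xi_i$ be independent uniform signs. From $|\E\chi_i^3|\le\sigma^{-1}$
and $\E\chi_i^4\le\sigma^{-2}$ we get, for all real $y$ and $z$,
\[
\E(y+\chi_iz)^4\le y^4+8y^2z^2+3\sigma^{-2}z^4
\le\E(y+2\xi_iz)^4+3\sigma^{-2}z^4 .
\]
Apply this to each coordinate in turn. Then use Bonami's inequality
$\E Q^4\le9^d(\E Q^2)^2$ for polynomials $Q$ of degree at most $d$ in uniform
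signs~\cite[Section 9.1]{OD}. We obtain
\begin{align*}
\E L^4&\le\sum_{|S|\le d}(3\sigma^{-2})^{|S|}\,
\E\Big(\sum_{T\supseteq S}\hat L(T)\prod_{i\in T\setminus S}2\xi_i\Big)^4\\
&\le144^d\sum_{|S|\le d}(3\sigma^{-2})^{|S|}W_S^2
\le144^d8^d\gamma\sum_{|S|\le d}3^{|S|}W_S\le4608^d\gamma\mu .
\end{align*}
By H\"older's inequality, $\mu/2\l\!e\E[Lh]\le(\E L^4)^{1/4}\mu^{3/4}$.
Therefore $\gamma\ge4608^{-d}/16$.
\end{proof}

Let $w$ be a probability distribution on $\VV$ with all weights positive. For
$r>0$, take independent Poisson variables $N_V$ with means $rw_V$, and let
\[
P_r:=\{V\in\VV:N_V>0\},\qquad R_r:=\bigcup P_r .
\]
Thus $R_r$ is the union of about $r$ independent samples from $w$. For
$F:2^\VV\to\{0,1\}$, define
\[
q_F(r):=\E\,F(P_r),\qquad
I_F(r):=\sum_{V\in\VV}rw_V\Pr\big[F(P_r\cup\{V\})\ne F(P_r)\big].
\]
Note that $F$ is itself a set function, with ground set $\VV$.

\begin{lemma}\label{lem:poisson}
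Let $F:2^\VV\to\{0,1\}$ have criticality at most $t$. The following hold for
all $r>0$.
\begin{enumerate}
\item[(1)] $|r\,q_F'(r)|\le I_F(r)\le t$.
\item[(2)] $q_F(r')\ge2^{-t}q_F(r)$ whenever $r/2\le r'\le r$.
\item[(3)] $I_F(r)\le2t\,q_F(r)-r\,q_F'(r)$.
\item[(4)] If $\kappa\ge1$ and $I_F(r)<\kappa\,q_F(r)$, then
$\E\,F(P_r\cup J)\ge e^{-c\kappa}$ for some $J\subseteq\VV$ with
$|J|\le c\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $I_F(r)=D^++D^-$, where $D^+$ counts the changes from $0$ to $1$ caused
by adding $V$, and $D^-$ counts those from $1$ to $0$. Differentiation gives
$r\,q_F'(r)=D^+-D^-$.

Adding $V$ can matter only if $N_V=0$, and $rw_V\Pr[N_V=0]=\Pr[N_V=1]$. Hence
$I_F(r)$ is the expected number of sets $V$ that have $N_V=1$ and are critical
in $P_r$. Likewise, $D^+$ is the expectation of this number multiplied by
$F(P_r)$. So $I_F(r)\le t$ and $D^+\le t\,q_F(r)$. The first bound gives~(1).
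The second shows that $q_F(r)r^{-t}$ is nonincreasing, which gives~(2). It
also gives~(3), as $I_F(r)=2D^+-r\,q_F'(r)$.

For (4), take a small $p>0$ and introduce $\lfloor rw_V/p\rfloor$ coordinates
for each $V$. Let $h$ apply $F$ to the set of those $V$ that have some
coordinate equal to $1$. As $p\to0$, this random set converges in distribution
to $P_r$. Moreover, $\mu_p(h)\to q_F(r)$ and $pI_p(h)\to I_F(r)$. So
Lemma~\ref{lem:kllm} applies for all small $p$. The coordinates it provides
correspond to a set $J\subseteq\VV$ with $|J|\le c\kappa$. Since $\VV$ is
finite, the same $J$ occurs for arbitrarily small $p$, and we pass to the
limit.
\end{proof}

We now measure the effect of a small set $U\in\VV$ on a sample by
\[
a_U(r):=\Pr\big[g(R_r\cup U)\ne g(R_r)\big].
\]
For $P\subseteq\VV$, let $G(P)=g(\bigcup P)$ and $G_U(P)=g(U\cup\bigcup P)$.
Deleting a member $V$ from $P$ removes from either union only elements that
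belong to no other member of $P$. These removed sets have size at most $s$ and
are disjoint for different $V$. By Lemma~\ref{lem:blocks}, both $G$ and $G_U$
have criticality at most $b$. So $F_U:=|G_U-G|$ has criticality at most $2b$,
and $a_U=q_{F_U}$. By Lemma~\ref{lem:poisson}(1) applied to $G$,
\begin{equation}\label{eq:average}
|q_G'(r)|\le\sum_{U\in\VV}w_U\,a_U(r)\le\frac br .
\end{equation}

\subsection{Choosing the sampling distribution}

Inequality~\eqref{eq:average} bounds the average effect of a small set. We
next choose $w$ so that the largest effect is also small, for a whole sequence
of sample sizes at once.

\begin{lemma}\label{lem:fixed}
For every $r_0>0$, there is a distribution $w$ on $\VV$ with positive weights
such that $a_U(2^jr_0)\le4b/r_0$ for all $U\in\VV$ and all integers $j\ge0$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the simplex of probability distributions on $\VV$. For
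$z\in\Delta$, let $w(z)$ be the average of $z$ and the uniform distribution.
Define
\[
A_U(z):=\sum_{j\ge0}a_U(2^jr_0),
\]
where the samples are drawn from $w(z)$. Since
$a_U(r)\le\Pr[N_U=0]\le e^{-r/(2|\VV|)}$, the series converges uniformly on
$\Delta$. Thus $A_U$ is continuous.

Map each $z$ to the set of distributions supported on the sets $U$ that
maximize $A_U(z)$. This correspondence has a closed graph and nonempty convex
values. By Kakutani's theorem, some $z$ is supported on its own maximizers.
Let $w=w(z)$. Since $z_U\le2w_U$, inequality~\eqref{eq:average} gives
\[
\max_UA_U(z)=\sum_Uz_UA_U(z)\le2\sum_{j\ge0}\frac b{2^jr_0}=\frac{4b}{r_0}.
\qedhere
\]
\end{proof}

Define the following constants, which depend only on $s$:
\[
\kappa:=4b+2s,\qquad
\delta:=\frac{e^{-c\kappa}}{2\,(s(c\kappa+1))^s},\qquad
r_0:=\frac{5b\,4^b}{\delta}.
\]
Note that $1\le r_0\le2^{2^{O(s)}}$. Fix $w$ as in Lemma~\ref{lem:fixed} for
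this $r_0$.

\begin{lemma}\label{lem:decay}
For all $U\in\VV$ and all $r\ge r_0$, we have $a_U(r)\le(r_0/r)^{2s}$.
\end{lemma}
\begin{proof}
It suffices to show that $r\,a_U'(r)\le-2s\,a_U(r)$ for all $r\ge r_0$, since
then $a_U(r)r^{2s}$ is nonincreasing on $[r_0,\infty)$. Suppose this fails at
some $r\ge r_0$. By Lemma~\ref{lem:poisson}(3),
\[
I_{F_U}(r)\le4b\,a_U(r)-r\,a_U'(r)<\kappa\,a_U(r).
\]
Let $J$ be given by Lemma~\ref{lem:poisson}(4), and put $Y_0=\bigcup J$ and
$Y_1=Y_0\cup U$. Both sets have size at most $s(c\kappa+1)$, and
\[
\Pr\big[g(R_r\cup Y_0)\ne g(R_r\cup Y_1)\big]\ge e^{-c\kappa}.
\]
So for $i=0$ or $i=1$, we have $g(R_r\cup Y_i)\ne g(R_r)$ with probability at
least $e^{-c\kappa}/2$. By Lemma~\ref{lem:compress}, some $V\in\VV$ satisfies
$a_V(r)\ge\delta$.

Choose $j\ge0$ with $r/2\le2^jr_0\le r$. Lemma~\ref{lem:poisson}(2) applied to
$F_V$ gives
\[
a_V(2^jr_0)\ge4^{-b}\delta=5b/r_0 .
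\]
This contradicts the choice of $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $r:=20s\,r_0^2/\varepsilon^2$ and $K:=\lceil4sr/\varepsilon\rceil$. Then
$K\le5sr/\varepsilon=100s^2r_0^2/\varepsilon^3$, as required. Fix $Y$ with
$|Y|\le K$. We bound four probabilities.

All weights are positive, so $\Pr[R_t=X]\to1$ and $q_G(t)\to g(X)$ as
$t\to\infty$. By~\eqref{eq:average} and Lemma~\ref{lem:decay},
\[
\Pr[g(R_r)\ne g(X)]=|q_G(r)-g(X)|
\le\int_r^\infty\Big(\frac{r_0}t\Big)^{2s}dt
\le\Big(\frac{r_0^2}r\Big)^s\le\frac\varepsilon4 .
\]
By Lemmas~\ref{lem:compress} and~\ref{lem:decay},
\[
\Pr[g(R_r\cup Y)\ne g(R_r)]\le K^s\Big(\frac{r_0}r\Big)^{2s}
\le\Big(\frac{5s\,r_0^2}{\varepsilon r}\Big)^s\le\frac\varepsilon4 .
\]
Since $\E|R_r|\le sr$, Markov's inequality gives
$\Pr[|R_r|>K]\le\varepsilon/4$. Finally,
$\Pr[R_r=\emptyset]=e^{-r}\le\varepsilon/4$.

Let $C=R_r$ if $1\le|R_r|\le K$, and let $C$ be a fixed singleton otherwise.
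The distribution of $C$ does not depend on $Y$. Outside the four events above,
$g(C\cup Y)=g(X)$.
\end{proof}

\section{Explanations for finite structures}

Let $f$ be a classifier on $\CC$ of criticality at most $s$, where $s\ge1$,
and let $K=K(s,\varepsilon)$. Let $\bar x$ and $\bar y$ be $K$-tuples of
variables. For $v\in\{0,1\}$, there is a quantifier-free formula
$\varphi_v(\bar x,\bar y)$ such that, for all $\MM\in\CC$,
\[
\MM\models\varphi_v(\bar a,\bar b)\iff f(\MM[\bar a\bar b])=v .
\]
Indeed, the atomic type of $\bar a\bar b$ determines $\MM[\bar a\bar b]$ up to
isomorphism, so we can take a disjunction over atomic types. The size of
$\varphi_v$ is bounded in terms of $K$ and $\tau$.

\begin{lemma}\label{lem:strategy}
If $\MM\in\CC$ and $f(\MM)=v$, then there is a distribution $\pi_\MM$ on $M^K$
such that for every $\bar b\in M^K$,
\[
\Pr_{\bar a\sim\pi_\MM}\big[f(\MM[\bar a\bar b])=v\big]\ge1-\varepsilon .
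\]
\end{lemma}
\begin{proof}
Let $g(Y)=f(\MM[Y])$ for nonempty $Y\subseteq M$, and let $g(\emptyset)=0$.
Since $\CC$ is hereditary and $s\ge1$, the criticality of $g$ is at most $s$.
Apply Theorem~\ref{thm:sampling} and list $C$ as a $K$-tuple, repeating
elements if necessary.
\end{proof}

\subsection{General explanations on arbitrary hereditary classes}

\begin{theorem}\label{thm:game}
For a classifier $f$ on a hereditary class $\CC$, the following are
equivalent.
\begin{enumerate}
\item[(1)] $f$ has bounded criticality.
\item[(2)] For every $0<\varepsilon<1$, some game sentence is an
$\varepsilon$-explanation of $f$.
\item[(3)] Some game sentence is a $1/3$-explanation of $f$.
\end{enumerate}
If the criticality is at most $s$, where $s\ge1$, then width
$K(s,\varepsilon)$ suffices in~(2).
\end{theorem}
\begin{proof}
Assume (1) and consider $\varphi_1$. If $f(\MM)=1$, then $\pi_\MM$ shows that
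$\val_{\varphi_1}(\MM)\ge1-\varepsilon$. If $f(\MM)=0$, draw $\bar b$ from
$\pi_\MM$. For each $\bar a$, the formula $\varphi_1(\bar a,\bar b)$ then
holds with probability at most $\varepsilon$. Thus
$\val_{\varphi_1}(\MM)\le\varepsilon$. This proves (2), which implies (3).

Now let $\varphi$ be a $1/3$-explanation of width $k$, and let $\MM\in\CC$
have at least two elements. Suppose $f(\MM)=1$, and let $\pi$ attain
$\val_\varphi(\MM)\ge2/3$. At most $3k$ elements occur in $\bar a\sim\pi$ with
probability at least $1/3$. Let $u$ be any other element. Replace every tuple
containing $u$ by a fixed tuple avoiding $u$. The resulting distribution shows
that $\val_\varphi(\MM[M\setminus\{u\}])>1/3$, so $u$ is not critical. If
$f(\MM)=0$, the minimax theorem gives an optimal distribution for $\bar b$,
and the same argument applies to it. Hence the criticality is at most $3k$.
\end{proof}

\subsection{Special explanations in first-order logic}

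From now on, $\varepsilon=1/10$. For $m\ge1$, let $\theta_{v,m}$ be the
sentence
\[
\exists\bar x_1\dots\exists\bar x_m\,\forall\bar y\
\big(\text{$\varphi_v(\bar x_j,\bar y)$ holds for more than $m/2$ indices $j$}\big).
\]
The condition in parentheses is a Boolean combination of quantifier-free
formulas.

\begin{lemma}\label{lem:theta}
There is an integer $c_1$, depending only on $s$ and $\tau$, such that the
following hold for all $\MM\in\CC$.
\begin{enumerate}
\item[(1)] If $\MM\models\theta_{v,m}$ for some $m$, then $f(\MM)=v$.
\item[(2)] If $f(\MM)=v$ and $m\ge c_1(\vc(\MM)+1)$, then
$\MM\models\theta_{v,m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), let $\bar a_1,\dots,\bar a_m$ be witnesses, and suppose that
$f(\MM)\ne v$. Draw $\bar b$ from $\pi_\MM$. The expected number of indices
$j$ with $\varphi_v(\bar a_j,\bar b)$ is at most $m/10$. But this number
always exceeds $m/2$, a contradiction.

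For (2), let $d=\vc(\MM)+1$, and let $t$ be the number of atomic formulas in
the variables $\bar x\bar y$. Consider the family of sets
$H_{\bar b}=\{\bar a\in M^K:\MM\models\varphi_v(\bar a,\bar b)\}$. The trace
of $H_{\bar b}$ on a set is determined by the traces of the $t$ atomic
formulas with parameter $\bar b$. If the family shatters a set of size
$D\ge d$, then (V1) gives $2^D\le(eD/d)^{dt}$. That is,
$2^{D/d}\le(eD/d)^t$, so $D/d$ is bounded in terms of $t$. For a suitable
$c_1$, we can therefore apply (V2) to $\pi_\MM$ and obtain a list of $m$
tuples. Each $H_{\bar b}$ has measure at least $9/10$, so it contains at least
$8/10$ of the list. The list witnesses $\theta_{v,m}$.
\end{proof}

Part (1) does not restrict the size or the VC-dimension of the structure. This
is what makes $\theta_{v,m}$ a special explanation over all of $\CC$.

\begin{theorem}\label{thm:special}
Let $f$ be a classifier of criticality at most $s$ on a hereditary class $\CC$
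of $\tau$-structures. On every $\MM\in\CC$ with $n\ge2$ elements, $f$ has a
special explanation that is an $\exists^*\forall^*$-sentence of size
$O(\vc(\MM)+1)$, and thus of size $O(\log n)$. The constants depend only on
$s$ and $\tau$.

For $\exists^*\forall^*$-sentences, both bounds are optimal up to a constant
factor, already for a classifier of criticality at most $3$ on tournaments.
\end{theorem}
\begin{proof}
Let $v=f(\MM)$ and $m=c_1(\vc(\MM)+1)$. By Lemma~\ref{lem:theta}, the sentence
$\theta_{v,m}$ is a special explanation. It remains to write it in size
$O(m)$. Take a Boolean circuit of fan-in two with $O(m)$ gates that computes
the majority of $m$ bits. Introduce a variable $z_e$ for each gate or input
$e$, and read the atom $z_e=u$ as its truth value. Let $\Gamma$ state that the
$j$th input has the truth value of $\varphi_v(\bar x_j,\bar y)$ and that every
gate is evaluated correctly. The sentence
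\[
\exists u\,\exists u'\,\exists\bar x_1\dots\exists\bar x_m\,
\forall\bar y\,\forall\bar z\ \big(u\ne u'\wedge(\Gamma\to z_{\mathrm{out}}=u)\big)
\]
has size $O(m)$. It is false in one-element structures and agrees with
$\theta_{v,m}$ in all others.

For optimality, consider the classifier of Example~\ref{ex:three}(3). We use
the tournaments of Erd\H{o}s~\cite{Erdos}. Let
$k=\lfloor\frac12\log_2n\rfloor$, and orient all edges on $n$ vertices
independently at random. The probability that for some $k$-element set no
vertex beats all its members is at most $\binom nk(1-2^{-k})^{n-k}$. For large
$n$ this is less than $1$. So there is a tournament $\MM$ in which every set
$W$ of at most $k$ vertices is beaten by a single vertex $u$. Then $\MM$ has
no source, while $\MM[W\cup\{u\}]$ has one. Hence $\MM$ has no crux of size at
most $k$. By Lemma~\ref{lem:crux}, every $\exists^*\forall^*$-explanation on
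$\MM$ has more than $k$ existential quantifiers. Finally,
$k=\Omega(\log n)=\Omega(\vc(\MM)+1)$.
\end{proof}

\subsection{General explanations in first-order logic}

We say that a sentence \textbf{defines} $f$ if it holds in exactly those
$\MM\in\CC$ with $f(\MM)=1$.

\begin{theorem}\label{thm:vc}
For a classifier $f$ on a hereditary class $\CC$ of bounded VC-dimension, the
following are equivalent.
\begin{enumerate}
\item[(1)] $f$ has bounded criticality.
\item[(2)] $f$ is defined by an $\exists^*\forall^*$-sentence and also by a
$\forall^*\exists^*$-sentence.
\item[(3)] For some $k$, every $\MM\in\CC$ has a crux of size at most $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1). Let $d$ bound $\vc$ on $\CC$, and put $m=c_1(d+1)$. By
Lemma~\ref{lem:theta}, both $\theta_{1,m}$ and $\neg\theta_{0,m}$ define $f$,
so (2) holds. If (2) holds, then the first sentence or the negation of the
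second is a special explanation on any given input. So (3) follows from
Lemma~\ref{lem:crux}. Finally, (3) implies (1), since a crux contains every
critical element.
\end{proof}

The tournaments in the proof of Theorem~\ref{thm:special} show that the
assumption on the VC-dimension cannot be dropped.

The class of words is hereditary, and its members have VC-dimension at most
$1$. By a theorem of Th\'erien and Wilke~\cite{TW}, a language satisfies
condition~(2) iff it is definable in $\mathrm{FO}^2[<]$, the two-variable
fragment with order. We obtain the following.

\begin{corollary}
A language of nonempty words over a finite alphabet is definable in
$\mathrm{FO}^2[<]$ iff there is an $s$ such that, in every word, at most $s$
positions change membership when deleted. In particular, every language with
the latter property is regular.
\end{corollary}

On stable classes, the quantifier alternation can be removed.

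\begin{theorem}\label{thm:stable}
A classifier on a stable hereditary class has bounded criticality iff it is
defined by a Boolean combination of existential sentences.
\end{theorem}
\begin{proof}
An existential sentence with $k$ variables defines a classifier of criticality
at most $k$. The criticality of a Boolean combination is at most the sum of
the criticalities of its parts. This proves one direction.

Conversely, let $f$ have bounded criticality. By Theorem~\ref{thm:vc}, there
is a $k\ge1$ such that each $\MM\in\CC$ has a $k$-tuple whose entries form a
crux. Let $\ell\ge2$ exceed the length of all ladders in members of $\CC$. By
Ramsey's theorem, there is an $N$ such that every colouring of the pairs from
$\{1,\dots,N\}$ by atomic types of $4k$-tuples has a homogeneous set of size
$\ell$.

We claim that $f(\MM)$ depends only on which structures of size at most $2Nk$
embed into $\MM$. There are finitely many such structures up to isomorphism,
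and the embeddability of each is expressed by an existential sentence. So the
claim proves the theorem.

Suppose that $\MM_0,\MM_1\in\CC$ embed the same structures of size at most
$2Nk$, but $f(\MM_0)=0$ and $f(\MM_1)=1$. We build a sequence of $k$-tuples
$\bar a_1,\bar b_1,\dots,\bar a_N,\bar b_N$, moving it back and forth between
the two structures. To append $\bar a_j$, embed the substructure induced by
the current sequence into $\MM_1$, replace the sequence by its image, and let
$\bar a_j$ list a crux of $\MM_1$. To append $\bar b_j$, do the same with
$\MM_0$. Embeddings preserve the values of $f$ on induced substructures. So
the final sequence lies in $\MM_0$, and for all $i<j$,
\[
f(\MM_0[\bar a_i\bar b_j])=0\qquad\text{and}\qquad f(\MM_0[\bar a_j\bar b_i])=1 .
\]
Put $\bar c_i=\bar a_i\bar b_i$. Then $\bar c_i\bar c_j$ and
$\bar c_j\bar c_i$ have different atomic types whenever $i<j$. Colour the pair
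$i<j$ by the type of $\bar c_i\bar c_j$, which also determines the type of
$\bar c_j\bar c_i$. On a homogeneous set of size $\ell$, a single atomic
formula $\alpha(\bar x,\bar y)$ distinguishes the two types. After exchanging
$\bar x$ and $\bar y$ if necessary, $\alpha(\bar c_i,\bar c_j)$ holds iff
$i<j$, for all distinct $i,j$ in this set. This is a ladder of length $\ell$,
a contradiction.
\end{proof}

By Example~\ref{ex:three}(2), stability cannot be weakened here to bounded
VC-dimension.

We finish with the deletion of facts. A \textbf{database} is a finite set of
facts $R(a_1,\dots,a_k)$, where $R\in\tau$ has arity $k$ and the entries come
from a fixed infinite set of values. A \textbf{generic Boolean query} maps
databases to $\{0,1\}$ and is invariant under injective renamings of values. A
fact is critical if deleting it changes the answer. A \textbf{conjunctive
query with inequalities} is an existentially quantified conjunction of
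relational atoms and of inequalities between their variables.

\begin{corollary}\label{cor:db}
A generic Boolean query has a bounded number of critical facts on all
databases iff it is equivalent to a Boolean combination of conjunctive queries
with inequalities.
\end{corollary}
\begin{proof}
A conjunctive query with inequalities has at most as many critical facts as it
has relational atoms. This gives one direction.

For the other, encode a nonempty database $D$ as a structure $D^*$ whose
elements are the facts of $D$. Unary predicates record the relation symbol of
each fact. A binary relation $E_{ij}$ holds between two facts if the $i$th
entry of the first and the $j$th entry of the second exist and are equal. Two
encodings are isomorphic iff the databases differ by a renaming, and
substructures encode nonempty subsets. So the query induces a classifier of
bounded criticality on the hereditary class of structures isomorphic to
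encodings.

This class is stable. In a ladder of length $4$, the atomic formula must
mention a variable from each side. So it is an equality or some $E_{ij}$, and
it asserts that a value determined by $\bar x$ equals a value determined by
$\bar y$. If it holds for $(\bar a_1,\bar b_2)$, $(\bar a_1,\bar b_4)$ and
$(\bar a_3,\bar b_4)$, then it also holds for $(\bar a_3,\bar b_2)$. Thus
there is no such ladder.

By Theorem~\ref{thm:stable}, there is an $N$ such that the answer on a
nonempty $D$ depends only on which nonempty databases with at most $N$ facts
have a renamed copy inside $D$. This extends to the empty database, as it is
the only one containing no such copy. Containing a copy of a fixed nonempty
database is expressed by a conjunctive query with inequalities.
\end{proof}

\section{Conclusion}

We have shown that on hereditary classes, a bound on the number of critical
elements is enough to produce short logical explanations. It always gives a
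game sentence as a general explanation, together with special
$\exists^*\forall^*$-explanations of logarithmic size. On classes of bounded
VC-dimension, it characterizes definability in both $\exists^*\forall^*$ and
$\forall^*\exists^*$. On stable classes, it characterizes the Boolean
combinations of existential sentences.

Two questions remain open. First, our bound on $K(s,1/10)$ is doubly
exponential in $s$, and we do not know whether a polynomial bound holds. That
would be a one-way analogue of Huang's theorem~\cite{Huang}. Second, we do not
know whether bounded criticality implies first-order definability on every
hereditary class. Tournaments rule out the characterization of
Theorem~\ref{thm:vc} in general, but they leave open whether Boolean
combinations of $\exists^*\forall^*$-sentences always suffice.

\begin{thebibliography}{99}

\bibitem{ABKKW}
N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler.
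Dominating sets in $k$-majority tournaments.
\emph{J. Combin. Theory Ser. B}, 96(3):374--387, 2006.

\bibitem{ADG}
A. Atserias, A. Dawar, and M. Grohe.
Preservation under extensions on well-behaved finite structures.
\emph{SIAM J. Comput.}, 38(4):1364--1381, 2008.

\bibitem{CJMW}
Y. Cheng, Z. Jiang, K. Munagala, and K. Wang.
Group fairness in committee selection.
\emph{ACM Trans. Econ. Comput.}, 8(4), 2020.

\bibitem{DS}
A. Dawar and A. Sankaran.
Extension preservation in the finite and prefix classes of first order logic.
In \emph{CSL}, 2021.

\bibitem{Erdos}
P. Erd\H{o}s.
On a problem in graph theory.
\emph{Math. Gazette}, 47:220--223, 1963.

\bibitem{GNSTW}
P. Gopalan, N. Nisan, R. A. Servedio, K. Talwar, and A. Wigderson.
Smooth Boolean functions are easy: efficient algorithms for low-sensitivity
functions. In \emph{ITCS}, 2016.

\bibitem{Huang}
H. Huang.
Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture.
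\emph{Ann. of Math.}, 190(3):949--955, 2019.

\bibitem{JJKRV}
R. Jaakkola, T. Janhunen, A. Kuusisto, M. Feyzbakhsh Rankooh, and M. Vilander.
Explainability via short formulas: the case of propositional logic with
implementation. arXiv:2209.01403, 2022. Journal version in
\emph{J. Artif. Intell. Res.}, 83, 2025.

\bibitem{KLLM}
P. Keevash, N. Lifshitz, E. Long, and D. Minzer.
Hypercontractivity for global functions and sharp thresholds.
\emph{J. Amer. Math. Soc.}, 37(1):245--279, 2024.

\bibitem{KLMY}
A. Knop, S. Lovett, S. McGuire, and W. Yuan.
Log-rank and lifting for AND-functions. In \emph{STOC}, 2021.

\bibitem{LMJ}
J. Li, W. Monroe, and D. Jurafsky.
Understanding neural networks through representation erasure.
arXiv:1612.08220, 2016.

\bibitem{LY}
R. J. Lipton and N. E. Young.
Simple strategies for large zero-sum games with applications to complexity
theory. In \emph{STOC}, 1994.

\bibitem{MGMS}
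A. Meliou, W. Gatterbauer, K. F. Moore, and D. Suciu.
The complexity of causality and responsibility for query answers and
non-answers. \emph{Proc. VLDB Endow.}, 4(1):34--45, 2010.

\bibitem{MY}
S. Moran and A. Yehudayoff.
Sample compression schemes for VC classes. \emph{J. ACM}, 63(3), 2016.

\bibitem{OD}
R. O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Rossman}
B. Rossman.
Homomorphism preservation theorems. \emph{J. ACM}, 55(3), 2008.

\bibitem{SAC}
A. Sankaran, B. Adsul, and S. Chakraborty.
A generalization of the {\L}o\'s--Tarski preservation theorem.
\emph{Ann. Pure Appl. Logic}, 167(3):189--210, 2016.

\bibitem{SS}
M. Sevenster and G. Sandu.
Equilibrium semantics of languages of imperfect information.
\emph{Ann. Pure Appl. Logic}, 161(5):618--631, 2010.

\bibitem{SSBD}
S. Shalev-Shwartz and S. Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
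Cambridge University Press, 2014.

\bibitem{Simon}
H.-U. Simon.
A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute
nondegenerated Boolean functions. In \emph{FCT}, 1983.

\bibitem{TW}
D. Th\'erien and T. Wilke.
Over words, two variables are as powerful as one quantifier alternation.
In \emph{STOC}, 1998.

\end{thebibliography}

\end{document}
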